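# Statistical and low-degree thresholds for hypergraph clustering with full degree correction

Claude

*Autonomous unpublished manuscript*

## 1 Model & Algorithm

Fix an order $m\ge 3$, and let $p$ nodes carry labels $z\in[r]^p$. For each $m$-subset $e$ of the nodes we observe an independent Bernoulli variable $\mathcal Y_e$ with

$$\mathbb E[\mathcal Y_e]=\rho\,\mathcal W_e,\qquad \mathcal W_e=\mathcal S_{z_e}\prod_{T\subset e,\ |T|=m-1}\theta_T. \tag{1}$$

Here $\rho$ is the sparsity, $\mathcal S$ is a symmetric core tensor, and every $(m-1)$-set $T$ has its own unknown parameter $\theta_T$. For $m=3$ this reads $\mathbb E[\mathcal Y_{ijk}]=\rho\,\theta_{ij}\theta_{jk}\theta_{ik}\mathcal S_{z_iz_jz_k}$.

In a graph, degree correction removes every effect of lower order than an edge. The hypergraph degree-corrected block model (hDCBM) of Ke et al. (2019) and Hu (2021) removes only node effects: it is the case of (1) in which $\theta_T$ is a product over nodes. Model (1) removes all lower-order effects, so communities must be read from the $m$-way interaction alone. Its mean tensor need not have low rank, and it has order $p^{m-1}$ nuisance parameters.

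For bounded parameters and fixed $r$, we show that clustering needs far fewer hyperedges than there are nuisance parameters. We give a polynomial-time algorithm and an exhaustive one. Their sparsity exponents are matched, in the worst case over constant signal levels, by a low-degree lower bound and an information-theoretic lower bound respectively.

Let $\bar{\mathcal L}$ be the entrywise logarithm of $\mathcal S$, centered along every mode. Let $\Delta_{\min}$ be the least root-mean-square distance between two slices of $\bar{\mathcal L}$. The parameter space is

$$\mathcal P(r,\beta,B,\Delta)=\Big\{(z,\mathcal S,\theta):\ \min_{a\in[r]}|z^{-1}(a)|\ge \tfrac{p}{\beta r},\ \ \mathcal S_u,\theta_T\in[B^{-1},B],\ \ \Delta_{\min}\ge\Delta\Big\}.$$

The condition $\Delta_{\min}>0$ is needed for identifiability. Indeed, $\log\mathcal S-\bar{\mathcal L}$ is a symmetric sum of terms that each omit an index, so it can be absorbed into $\theta$ at the cost of a larger $B$. If two slices of $\bar{\mathcal L}$ agree, nodes can then move between the two communities without changing $\mathcal W$.

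**Notations**

1. For $x\in[p]^m$, $x_{-a}$ is $x$ without its $a$-th coordinate. We extend $\mathcal W$ to $[p]^m$ by setting $\theta=1$ on tuples with repeated entries.
2. "avg" is a uniform average. The inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$, and $\|\cdot\|_1$ use averages rather than sums.
3. $\Pi=\prod_{a=1}^m(I-\operatorname{avg}_{x_a})$ is an orthogonal projection that annihilates every function omitting a coordinate. The *interaction tensor* $\mathcal G=\Pi\log\mathcal W$ does not depend on $\theta$.
4. $h(\hat z,z)$ is the fraction of misclassified nodes, minimized over label permutations.
5. $\gamma=\min\{3/2,\ (m-1)/(m-2)\}$.

Algorithm 1, displayed at the end of Section 2, rescales the data by its co-degrees through a convex program and then applies $k$-means with relaxation factor $M$.

**Theorem 1.1 (Gap-free estimation).** *For all $m\ge3$, $r$, $B$ and $\varepsilon>0$ there is $C_0$ such that the following holds for all large $p$, uniformly over $z$ and over $\mathcal S,\theta$ with entries in $[B^{-1},B]$.*

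*(a) If $\rho\ge C_0p^{-\gamma}$, Algorithm 1 runs in polynomial time and its output satisfies $\mathbb E\|\hat{\mathcal G}-\mathcal G\|^2\le\varepsilon$.*

*(b) If $\rho\ge C_0p^{-2}$, a version using exhaustive search satisfies the same bound.*

**Corollary 1.** *In both cases, on $\mathcal P(r,\beta,B,\Delta)$,*

$$\mathbb E\,h(\hat z,z)\le 16Mr\beta^m\,\varepsilon/\Delta^2 .$$

In the lower bounds there are two communities, labeled $\pm1$.

**Theorem 1.2 (Lower bounds).** *Let $m\ge3$.*

*(a) For every $\varepsilon\in(0,1]$ there are $\Delta,c>0$ and a prior giving mass $1-o(1)$ to $\mathcal P(2,2,2,\Delta)$ with the following property. If $\rho\le p^{-\gamma-\varepsilon}$, then for at least a $1/2-o(1)$ fraction of the pairs $(i,j)$, every polynomial $P$ of degree at most $p^c$ satisfies*

$$\mathbb E\big(P(\mathcal Y)-z_iz_j\big)^2\ge1-o(1).$$

*(b) For every $C_1>0$ there is $\Delta>0$ such that, if $\rho\le C_1p^{-2}$,*

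$$\liminf_{p\to\infty}\ \inf_{\hat z}\ \sup_{\mathcal P(2,2,2,\Delta)}\mathbb E\,h(\hat z,z)>0.$$

**Remark 1.**

1. In terms of the number of hyperedges, the thresholds are as follows.

   | | $m=3$ | $m=4$ | $m\ge4$ |
   |---|---|---|---|
   | Nuisance parameters | $p^2$ | $p^3$ | $p^{m-1}$ |
   | Statistical threshold | $p$ | $p^2$ | $p^{m-2}$ |
   | Polynomial-time and low-degree threshold | $p^{3/2}$ | $p^{5/2}$ | $p^{m-1-1/(m-2)}$ |

2. The degree-corrected hypergraph models of Ke et al. (2019), Chodrow et al. (2021), Hu (2021) and Hu and Wang (2023) have one nuisance parameter per node. For node-level models the computational benchmark is $p^{m/2}$ hyperedges (Feldman et al., 2015), or the analogous signal-to-noise ratio $p^{-m/2}$ (Han et al., 2020; Hu and Wang, 2023). The nonparametric analysis of Balasubramanian (2021) is also restricted to latent variables on nodes.

   For $m=3$, Theorem 1.1 reaches the benchmark with no logarithmic factor and with arbitrary bounded pair effects, although most pairs lie in no hyperedge. For every $m\ge4$, Theorem 1.2 shows that the benchmark fails for low-degree polynomials. For $m\ge5$ it fails for all estimators.

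3. We follow the plan of Gao et al. (2018), Han et al. (2020) and Hu (2021): a gap-free estimate, then clustering. Those papers estimate the mean. We estimate only $\mathcal G$, by a variant of iterative proportional fitting (Deming and Stephan, 1940) that works although the margins to be fitted cannot be estimated entrywise.

4. For $m\ge4$, the critical mean co-degree $\rho p=p^{-1/(m-2)}$ is the scale at which stacked triangulations appear in random complexes (Lubetzky and Peled, 2023; see also Luria and Peled, 2018). Accordingly, our lower bound uses a form of the lower bound theorem for simplicial polytopes.

5. The results have four limitations.
   - The parameters are bounded above and below, and $m,r$ are fixed.
   - In Theorem 1.2, $\Delta$ does not depend on $p$ but may depend on $\varepsilon$ or $C_1$.
   - Theorem 1.2(a) concerns polynomials. It is evidence of computational hardness, not a proof of it.
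   - Some cores identifiable in the hDCBM are not identifiable in (1). For $m=3$ and $r=2$, the indicator that all three labels agree is a sum of pair terms.

## 2 Proof of Theorem 1.1

By discarding hyperedges at random, we may assume $\rho=C_0p^{-\gamma}$ in (a) and $\rho=C_0p^{-2}$ in (b), with $C_0\ge1$. Put $q=\rho p=o(1)$. Then

$$\text{(a)}\quad pq^{m-2}\ge C_0\ \text{ and }\ pq^2\ge C_0,\qquad\qquad\text{(b)}\quad pq=C_0. \tag{2}$$

Let $\eta\in(0,1)$ be a step size. Constants $C$ depend only on $m,r,B$. Constants $C'$ may also depend on $\eta$. Neither depends on $C_0$.

### 2.1 Reduction to a convex problem

Define the expected co-degree $\mu(y)=\operatorname{avg}_i\mathcal W(i,y)$ for $y\in[p]^{m-1}$, and write $\mu_a(x)=\mu(x_{-a})$. Both $\mathcal W$ and $\mu$ take values in $[B^{-m-1},B^{m+1}]$. For $u:[p]^m\to\mathbb R$, set

$$\mathcal W^u=e^u\prod_{a=1}^m\mu_a .$$

The algorithm stores $u$, but never knows $\mu$ or $\mathcal W^u$. We have $\mathcal W=\mathcal W^{u^*}$ for

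$$u^*=g^*+\sum_a\phi_a^*,\qquad g^*(x)=\log\mathcal S_{z_x},\qquad \phi_a^*(x)=\log\frac{\theta(x_{-a})}{\mu(x_{-a})}.$$

Each summand is bounded by $A=(m+2)\log B$, and $\Pi u^*=\mathcal G$.

On the box $\|u\|_\infty\le(m+1)A$, consider the convex loss

$$\ell(u)=\operatorname{avg}\big[\mathcal W\,(e^{u-u^*}-1-(u-u^*))\big].$$

Its gradient is $\mathcal R=\mathcal W^u-\mathcal W$, its Hessian is bounded by $C$, and $\|u-u^*\|^2\le C\ell(u)$. Convexity gives $\langle\mathcal R,u^*-u\rangle\le-\ell(u)$. Hence for every $\tilde u$ in the box we have the Frank–Wolfe inequality

$$\ell\big((1-\eta)u+\eta\tilde u\big)\le(1-\eta)\ell(u)+\eta\langle\mathcal R,\tilde u-u^*\rangle+C\eta^2. \tag{3}$$

We run $N=\lceil\eta^{-1}\log(1/\eta)\rceil$ such steps from $u=0$. In each step we construct $\tilde u=\tilde g+\sum_a\tilde\phi_a$, with summands bounded by $A$, such that

$$\mathbb E\langle\mathcal R,\tilde u-u^*\rangle\le C\eta. \tag{4}$$

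### 2.2 Batches and tools

Give each observed hyperedge a uniformly random ordering and a uniformly random batch among $J=4m^2N$ batches. With $n_0=Jm!$, each batch defines

$$\hat{\mathcal W}(x)=\frac{n_0}{\rho}\mathbf 1\{x\text{ is in the batch}\},\qquad \hat\mu(y)=\operatorname{avg}_i\hat{\mathcal W}(i,y).$$

Batches are used in order. In each statistic below, every factor $\hat{\mathcal W}$ or $\hat\mu$ comes from its own new batch.

We analyze these statistics as though new batches were *ideal*. This means that their indicators are independent Bernoulli$(\rho\mathcal W(x)/n_0)$ variables for all $x\in[p]^m$, independent of the past. Then $\hat{\mathcal W}$ and $\hat\mu$ are unbiased, each has independent entries, and

$$\mathbb E\hat{\mathcal W}(x)^2\le C'/\rho,\qquad \mathbb E\hat\mu(y)^2\le C'/q.$$

To justify this, attach an independent uniform variable $U$ to every pair (batch, tuple). Let the ideal indicator be $\mathbf 1\{U\le w\}$, where $w=\rho\mathcal W(x)/n_0$. List the $n_0$ pairs belonging to a set $e$ in batch order. Place $e$ at the first position $s$, if any, with $U\le w/(1-(s-1)w)$.

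This reproduces the law of the real batches, and makes each ideal batch independent of all earlier real ones. On a tuple with distinct entries, the real and ideal indicators differ with probability $O(\rho^2)$.

Each of our statistics is an average, with bounded weights, of products of entries $\hat{\mathcal W}(x)$ from different batches. Apart from an $O(1/p)$ fraction of the products, the tuples involved are orderings of distinct $m$-sets. For these, independence and telescoping bound the expected difference between the real and ideal products by $O(\rho)$. For the others, the real product is zero and the ideal one has bounded mean.

Thus passing to ideal batches changes each statistic by $o(1)$ in expected $\|\cdot\|_1$. This norm dominates every error norm used in Sections 2.3–2.5, and we omit these $o(1)$ terms.

**Lemma 1.** *If $\xi_1,\dots,\xi_n\in\mathbb R^k$ are independent and $\mathbb E\|\xi_l\|_\infty^2\le v$, then*

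$$\mathbb E\big\|\operatorname{avg}_l(\xi_l-\mathbb E\xi_l)\big\|_\infty\le2\sqrt{2v\log(2k)/n}.$$

*Proof.* Symmetrize with random signs. Given the $\xi_l$, each coordinate of the signed sum is sub-Gaussian with variance proxy $\sum_l\|\xi_l\|_\infty^2$. Apply the maximal inequality and then Jensen's inequality. □

For a $p\times p$ matrix let $\|\boldsymbol X\|_\square=\max_{f,f'\in\{\pm1\}^p}\operatorname{avg}_{i,j}\boldsymbol X_{ij}f_if'_j$. The population matrices below have entries in a known interval $[-C,C]$. We use two polynomial-time procedures.

- **Fit.** By Grothendieck's inequality, the semidefinite relaxation of $\|\cdot\|_\square$ is a norm between $\|\cdot\|_\square$ and $2\|\cdot\|_\square$ (Alon and Naor, 2006). Let $\mathrm{Fit}(\hat{\boldsymbol X})$ be a closest matrix to $\hat{\boldsymbol X}$ in this norm with entries in $[-C,C]$, computed to accuracy $1/p$. For every $\boldsymbol X$ with entries in $[-C,C]$,
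$$\|\mathrm{Fit}(\hat{\boldsymbol X})-\boldsymbol X\|_\square\le3\|\hat{\boldsymbol X}-\boldsymbol X\|_\square+1/p.$$
Guédon and Vershynin (2016) used this inequality to treat sparse block models.

- **Weak regularity** (Frieze and Kannan, 1999; Alon and Naor, 2006). Given a matrix with entries in $[-C,C]$, one can find a partition of $[p]$ into at most $C'$ parts such that some matrix constant on its blocks is within $\eta^2$ of the given one in $\|\cdot\|_\square$.

### 2.3 Update of the degree correction

Put $\mathcal V_a=e^u\prod_{b\ne a}\mu_b$ and $\Phi_a=\operatorname{avg}_{x_a}\mathcal V_a$. Then

$$\operatorname{avg}_{x_a}\mathcal R=\mu_a(\Phi_a-1).$$

The unknown factor $\mu_a$ is positive, so the sign of this margin depends only on $\Phi_a$. Given an estimate $\hat\Phi_a$, take $\tilde\phi_a=-A\operatorname{sign}(\hat\Phi_a-1)$. Since $(\hat\Phi_a-1)(\tilde\phi_a-\phi_a^*)\le0$ pointwise,

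$$\langle\mathcal R,\tilde\phi_a-\phi_a^*\rangle\le C\|\hat\Phi_a-\Phi_a\|_1. \tag{5}$$

To construct $\hat\Phi_a$, choose $c\ne a$ and freeze the other $m-2$ coordinates at a value $y$. Define the matrix

$$\boldsymbol X_y(x_c,x_a)=e^{u(x)}\prod_{b\ne a,c}\mu(x_{-b}),$$

and let $\hat{\boldsymbol X}_y$ be the same expression with $\hat\mu$ in place of $\mu$. Every tuple $x_{-b}$ in this product contains both $x_a$ and $x_c$. The entries of $\hat{\boldsymbol X}_y$ are therefore independent, with second moments at most $C'q^{-(m-2)}$. Lemma 1, with $n=p^2$ and $k=4^p$, gives

$$\mathbb E\|\hat{\boldsymbol X}_y-\boldsymbol X_y\|_\square\le C'(pq^{m-2})^{-1/2}.$$

Now set

$$\hat\Phi_a(x_{-a})=\operatorname{avg}_{x_a}\big[\mathrm{Fit}(\hat{\boldsymbol X}_y)(x_c,x_a)\,\hat\mu(x_{-c})\big]. \tag{6}$$

The fitted matrix is bounded, so replacing the last factor by $\mu(x_{-c})$ causes an error of variance at most $C'/(pq)$. That factor is bounded and does not depend on $x_c$. Replacing the fitted matrix by $\boldsymbol X_y$ therefore costs at most $C\|\mathrm{Fit}(\hat{\boldsymbol X}_y)-\boldsymbol X_y\|_\square$ on average over $x_c$. By (2),

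$$\mathbb E\|\hat\Phi_a-\Phi_a\|_1\le C'C_0^{-1/2}+o(1). \tag{7}$$

### 2.4 Update of the interaction

Let $\boldsymbol K_0(i,j)=\operatorname{avg}_y\mathcal W(i,y)\mathcal W(j,y)$. For $a\in[m]$, let $\boldsymbol K_a$ be the analogous Gram matrix of the mode-$a$ slices of $\mathcal V_a$. Define unbiased estimates $\hat{\boldsymbol K}_a$ by substituting $\hat{\mathcal W}$ and $\hat\mu$.

For $a=0$, apply Lemma 1 to the independent vectors

$$\xi_y(f,f')=\big(\operatorname{avg}_i\hat{\mathcal W}^{1}(i,y)f_i\big)\big(\operatorname{avg}_j\hat{\mathcal W}^{2}(j,y)f'_j\big),$$

where the superscripts indicate the two batches. They satisfy $\|\xi_y\|_\infty\le\hat\mu^1(y)\hat\mu^2(y)$, so $\mathbb E\|\hat{\boldsymbol K}_0-\boldsymbol K_0\|_\square\le C'(p^{m-2}q^2)^{-1/2}$.

For $a\ge1$, the entry $\hat{\boldsymbol K}_a(i,j)$ is a weighted average over $y\in[p]^{m-1}$ of products of $2(m-1)$ factors $\hat\mu$. The terms for $y$ and $y'$ are independent if $y,y'$ differ in at least two coordinates. They share two factors if $y,y'$ differ in exactly one. Hence

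$$\operatorname{Var}\hat{\boldsymbol K}_a(i,j)\le C'\big[(pq^2)^{-1}+(pq^2)^{-(m-1)}\big].$$

Let $\mathcal Q$ be the common refinement of the weak regularity partitions of the matrices $\mathrm{Fit}(\hat{\boldsymbol K}_a)$, and put

$$\delta=\eta^2+\sum_{a=0}^m\|\mathrm{Fit}(\hat{\boldsymbol K}_a)-\boldsymbol K_a\|_\square .$$

By (2), $\mathbb E\delta\le\eta^2+C'C_0^{-1/2}+o(1)$.

For $f:[p]\to[0,1]$, let $f^\perp$ be $f$ minus its averages on the parts of $\mathcal Q$. Matrices constant on blocks annihilate $f^\perp$, so $\operatorname{avg}_{i,j}\boldsymbol K_a(i,j)f^\perp_if^\perp_j\le\delta$ for all $a$. Recall that $\mathcal R=\mu_a\mathcal V_a-\mathcal W$ and that $\mathcal W$ is symmetric. The Cauchy–Schwarz inequality in $x_{-a}$ gives

$$|\langle\mathcal R,f^\perp(x_a)H(x_{-a})\rangle|\le C\sqrt\delta\qquad\text{whenever }|H|\le1.$$

Call a product of $m$ parts of $\mathcal Q$ a *cell*, and let $g^*_{\mathcal Q}$ be the cellwise average of $g^*$. The tensor $g^*$ is a bounded combination of $r^m$ products of indicators. Averaging one coordinate at a time gives $|\langle\mathcal R,g^*-g^*_{\mathcal Q}\rangle|\le C\sqrt\delta$.

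Finally, form $\hat{\mathcal R}=e^u\prod_a\hat\mu(x_{-a})-\hat{\mathcal W}$ and define

$$\tilde g=-A\operatorname{sign}\langle\hat{\mathcal R},\mathbf 1_Q\rangle\quad\text{on each cell }Q. \tag{8}$$

Counting shared factors as above, $\langle\hat{\mathcal R},\mathbf 1_Q\rangle$ has variance at most $C'[(pq)^{-1}+(pq)^{-m}+(\rho p^m)^{-1}]=o(1)$. As in (5),

$$\langle\mathcal R,\tilde g-g^*_{\mathcal Q}\rangle\le2A\sum_Q|\langle\hat{\mathcal R}-\mathcal R,\mathbf 1_Q\rangle|.$$

There are at most $C'$ cells, so

$$\mathbb E\langle\mathcal R,\tilde g-g^*\rangle\le C\big(\eta^2+C'C_0^{-1/2}\big)^{1/2}+o(1). \tag{9}$$

### 2.5 The exhaustive version

For part (b) we replace (6) and (8). Let $\mathcal H$ be the set of tensors with entries $\pm A$ that are constant on the cells of some partition of $[p]$ into at most $r$ parts. Then $\log|\mathcal H|\le Cp$, and $g^*$ lies in the convex hull of $\mathcal H$.

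We choose $\tilde g$ in $\mathcal H$ and keep track of the decomposition $u=g+\sum_a\phi_a$. Thus $g$ is always constant on the cells of a partition with at most $r^N$ parts.

For $F:[p]^{m-1}\to\mathbb R$ define

$$\|F\|_{\rm cyl}=\max\Big|\operatorname{avg}_yF(y)\prod_{b=1}^{m-1}f_b(y_{-b})\Big|,$$

where the maximum is over $|f_b|\le1$. It is attained on a fixed set of $2^{(m-1)p^{m-2}}$ sign choices. Lemma 1 gives $\mathbb E\|e^{\phi_a}(\hat\mu-\mu)\|_{\rm cyl}\le C'(pq)^{-1/2}$. Let $\nu_a$ be a closest function to $e^{\phi_a}\hat\mu$ in this norm among those bounded by $e^AB^{m+1}$. Then

$$\mathbb E\|\nu_a-e^{\phi_a}\mu\|_{\rm cyl}\le C'C_0^{-1/2}. \tag{10}$$

Set

$$\hat\Phi_a=e^{\phi_a}\operatorname{avg}_{x_a}e^g\prod_{b\ne a}\nu_b(x_{-b}),\qquad \hat{\mathcal R}=e^g\prod_b\nu_b(x_{-b})-\hat{\mathcal W},\qquad \tilde g=\arg\min_{H\in\mathcal H}\langle\hat{\mathcal R,}\,H\rangle.$$

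We use the telescoping argument of the hypergraph counting lemma (see Conlon et al., 2015). Pair $\hat\Phi_a$ with a function of $x_{-a}$ bounded by one, or pair the first term of $\hat{\mathcal R}$ with $H\in\mathcal H$. Replace the factors $\nu_b$ by $e^{\phi_b}\mu$ one at a time.

When replacing factor $b$, freeze $x_b$. The functions $e^g$ and $H$ are bounded combinations of at most $C'$ products of one-variable functions. Since $m-1\ge2$, every remaining factor then omits a coordinate of $x_{-b}$. The replacement therefore costs at most $C'\|\nu_b-e^{\phi_b}\mu\|_{\rm cyl}$.

Together with (10), this proves (7). Lemma 1 also gives

$$\mathbb E\max_{H\in\mathcal H}|\langle\hat{\mathcal W}-\mathcal W,H\rangle|\le C'(\rho p^{m-1})^{-1/2}\le C'C_0^{-1/2}.$$

Consequently,

$$\mathbb E\langle\mathcal R,\tilde g-g^*\rangle\le2\,\mathbb E\max_{H\in\mathcal H}|\langle\hat{\mathcal R}-\mathcal R,H\rangle|\le C'C_0^{-1/2}+o(1). \tag{11}$$

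### 2.6 Assemble

Take $C_0$ large in terms of $\eta$. Then (5), (7) and either (9) or (11) give (4) for large $p$. Iterating (3), we obtain

$$\mathbb E\|\Pi u-\mathcal G\|^2\le\mathbb E\|u-u^*\|^2\le C\,\mathbb E\ell(u)\le C(1-\eta)^N+C\eta\le 2C\eta.$$

Choosing $\eta$ small proves Theorem 1.1. □

*Proof of Corollary 1.* Let $\pi$ be the empirical distribution of the labels. The distance between the slices $\mathcal G_i$ and $\mathcal G_j$ equals the distance, in $L^2(\pi^{\otimes(m-1)})$, from $\log\mathcal S_{z_i:}-\log\mathcal S_{z_j:}$ to the span of functions omitting an index. Under the uniform distribution on labels this distance is at least $\Delta$ when $z_i\ne z_j$. Since $\pi\ge1/(\beta r)$, it follows that $\|\mathcal G_i-\mathcal G_j\|\ge\Delta':=\beta^{-(m-1)/2}\Delta$.

Replace each slice of $\hat{\mathcal G}$ by its $k$-means centroid to get $\check{\mathcal G}$. Then $\|\check{\mathcal G}-\mathcal G\|\le(1+\sqrt M)\|\hat{\mathcal G}-\mathcal G\|$. So the set $I=\{i:\|\check{\mathcal G}_i-\mathcal G_i\|\ge\Delta'/2\}$ satisfies

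$$|I|/p\le16M\|\hat{\mathcal G}-\mathcal G\|^2/\Delta'^2.$$

Outside $I$, nodes of different communities receive different labels. If $|I|<p/(\beta r)$, every community has a node outside $I$, and the labels outside $I$ are correct up to a permutation. Otherwise $\beta r|I|/p\ge1$. In both cases $h\le\beta r|I|/p$. □

---

**Algorithm 1** Co-degree scaling and $k$-means

**Input:** $\mathcal Y$, $\rho$, $r$, $B$, step size $\eta$, constant $C_0$, relaxation factor $M$.

1. Thin the hyperedges, split them into batches, and set $u=0$.
2. **Repeat** $N$ times:
   - For each $a\in[m]$, compute $\hat\Phi_a$ by (6) and set $\tilde\phi_a=-A\operatorname{sign}(\hat\Phi_a-1)$.
   - Compute the partition $\mathcal Q$, and then $\tilde g$ by (8).
   - Set $u\leftarrow(1-\eta)u+\eta(\tilde g+\sum_a\tilde\phi_a)$.
3. Set $\hat{\mathcal G}=\Pi u$. Apply $M$-approximate $k$-means with $r$ clusters to its mode-1 slices to obtain $\hat z$. (Trying all $r$-tuples of slices as centroids gives $M=2$.)

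**Output:** $\hat{\mathcal G}$ and $\hat z$.

---

## 3 Proof of Theorem 1.2

For $m\ge4$ we construct two models with unrelated communities. Their nuisance parameters cancel the difference in every small pattern of hyperedges that is likely to occur. The case $m=3$ needs no nuisance parameters and is treated within Sections 3.4 and 3.5.

### 3.1 A rank inequality

A *configuration* is a finite multiset of nonzero vectors over $\mathbb F_2$. It is *connected* if it has no split into two nonempty parts whose spans meet only in $0$. A *cycle* is a subfamily with sum zero, and a *circuit* is a minimal nonempty cycle. The nullity is the size minus the rank.

We use two standard matroid facts. A configuration splits into connected components whose spans form a direct sum. Any two elements of a connected configuration lie in a common circuit.

Identify a $d$-set $T$ with its boundary $\partial T$, the formal sum modulo 2 of its $(d-1)$-subsets. Fogelsanger (1988) proved that, for $d\ge3$, the graph of pairs covered by a circuit of $d$-sets is generically rigid in $\mathbb R^d$; see also Oba (2023, Sections 1–3). A connected family with at least two members is a union of circuits through one fixed member, and rigid graphs sharing $d$ nodes have a rigid union. Hence, if such a family covers $v$ nodes,

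$$\text{it covers at least } dv-\tbinom{d+1}2\text{ pairs.} \tag{12}$$

The next proof adapts the induction on links used for the lower bound theorem (see Kalai, 1987).

**Lemma 2.** *Let $d\ge2$. A connected family $\mathcal T$ of distinct $d$-sets covering $v$ nodes has*

$$\operatorname{rk}\mathcal T\ge(d-1)(v-d)+1.$$

*Proof.* The claim is clear for a single set. For $d=2$ the family is a connected graph, of rank $v-1$. Assume $d\ge3$ and $|\mathcal T|\ge2$.

Let $\mathcal T_i=\{T\setminus\{i\}:i\in T\in\mathcal T\}$ be the link of node $i$. If it is disconnected, replace $i$ by one copy for each component of $\mathcal T_i$. This preserves the cycles of $\mathcal T$, because a subfamily of $\mathcal T_i$ is a cycle exactly when its part in each component is. It also increases $v$, which cannot exceed $d|\mathcal T|$. We may therefore assume that all links are connected.

We claim that

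$$\sum_i\operatorname{null}\mathcal T_i\ge d\operatorname{null}\mathcal T+v-d. \tag{13}$$

Build $\mathcal T$ starting from a single set. Given the current family $\mathcal U$, choose a circuit $Z$ meeting both $\mathcal U$ and its complement, with $E=Z\setminus\mathcal U$ minimal, and add $E$. The family $E$ is independent. By minimality, every cycle in $\mathcal U\cup E$ contains all of $E$ or none of it. So the nullity increases by exactly one.

At each node covered by $E$, the link of $Z$ is a new cycle, so the nullity of that link increases. These nodes include all newly covered nodes. They also include at least $d$ old nodes, because $\partial E=\partial(Z\cap\mathcal U)$ is a nonempty cycle of $(d-1)$-sets. Summing over the steps proves (13).

Since $\sum_i|\mathcal T_i|=d|\mathcal T|$, inequality (13) says that $d\operatorname{rk}\mathcal T\ge v-d+\sum_i\operatorname{rk}\mathcal T_i$. Let $v_i$ be the number of nodes covered by $\mathcal T_i$. By (12), $\sum_iv_i\ge2dv-d(d+1)$. Induction on $d$ gives

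$$\sum_i\operatorname{rk}\mathcal T_i\ge\sum_i\big[(d-2)(v_i-d+1)+1\big]\ge(d-2)(d+1)(v-d)+v.$$

Thus $d\operatorname{rk}\mathcal T\ge d(d-1)(v-d)+d$. □

### 3.2 Good and bad sets of hyperedges

In this subsection and the next, $m\ge4$ and $d=m-1$, so $\gamma=d/(d-1)$. Call $d$-sets *faces*. For a set $F$ of hyperedges, let $H(F)$ be the multiset of their faces and $v(F)$ the number of nodes covered.

The faces of one hyperedge form a circuit of rank $d$. Hence the components of $H(F)$ partition $F$ into sets that we call the components of $F$.

Call $F$ *ambiguous* if a different multiset of hyperedges has the same multiset of faces. Put $L=\lceil2d/\varepsilon\rceil$. A connected $F$ is *bad* if it is ambiguous or $|F|>L$. A set is *good* if it has no bad component. Subsets of good sets are good.

**Lemma 3.** *Every bad $F$ satisfies $v(F)\le(\gamma+\varepsilon/2)|F|$.*

*Proof.* Lemma 2 and $\operatorname{rk}H(F)\le d|F|$ give $v(F)\le d+\gamma|F|$. This settles the case $|F|>L$.

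Suppose $F$ is ambiguous. Choose a smallest nonempty $F_0\subset F$ that has the same faces as some multiset $F_1$ disjoint from $F_0$. Let $n=|F_0|=|F_1|$.

The difference of the counting functions of $F_0$ and $F_1$ sums to zero over the supersets of any set of size at most $d$. A nonzero function with this property has support of size at least $2^{d+1}$ (Frankl and Pach, 1983). Indeed, split the support by a node lying in some but not all of its members. Both halves have the property for $d-1$, and induction applies. Therefore $n\ge2^d$.

The $mn$ elements of $H(F_0)$ are partitioned into $n$ circuits in two ways, by $F_0$ and by $F_1$. By minimality of $F_0$, the only nontrivial linear relation among the indicators of these $2n$ circuits is that they sum to zero. Thus

$$\operatorname{rk}H(F_0)\le mn-(2n-1)=dn-(n-1).$$

It follows that $\operatorname{rk}H(F)\le d|F|-2^d+1$. Since $2^d\ge d(d-1)$, Lemma 2 gives $v(F)\le\gamma|F|$. □

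### 3.3 Moment matching

Split the nodes into four groups whose sizes differ by at most one. Give the groups the four values of $(z_i^0,z_i^1)\in\{\pm1\}^2$. The *color* of a face is the multiset of groups of its nodes.

A *kernel* $\omega$ consists of an integer $k$ and a function $\omega_c:\mathbb F_2^k\to\mathbb R$ for each color $c$. For a colored configuration $H$, define

$$t_H(\omega)=\mathbb E\prod_{(w,c)\in H}\omega_c(\psi w),$$

where $\psi$ is a uniformly random linear map into $\mathbb F_2^k$. This moment depends only on the isomorphism class of $H$ and is multiplicative over components. Let $\mathcal C_n$ be the finite set of classes of connected colored configurations of size at most $n$.

The next lemma is a colored version of the independence theorems of Erdős et al. (1979) for graphs and of Hatami and Lovett (2014) for linear forms.

**Lemma 4.** *For every $n$ and $\kappa>0$, the vectors $(t_H(\omega))_{H\in\mathcal C_n}$, with $\omega$ ranging over kernels with values in $[1-\kappa,1+\kappa]$, contain a nonempty open set.*

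*Proof.* Take $k=n$ and view $t_H$ as a polynomial in the values of $\omega$. We first show that these polynomials are linearly independent over all classes of size at most $n$, connected or not. In a linear relation, choose $H$ of largest rank and consider a monomial of $t_H$ arising from an injective $\psi$. It occurs in no $t_{H'}$ with $\operatorname{rk}H'\le\operatorname{rk}H$ and $H'\not\cong H$. So the coefficient of $t_H$ vanishes.

Let $K_H(\omega)$ be the joint cumulant of the factors in $t_H$. It equals $t_H$ plus a combination of moments of disconnected configurations. Hence the $K_H$, $H\in\mathcal C_n$, are linearly independent. Choose kernels $\omega^1,\dots,\omega^s$, with $s=|\mathcal C_n|$, such that the matrix $(K_H(\omega^j))$ is invertible.

For $a\in\mathbb R^s$, define a kernel on $(\mathbb F_2^n)^s$ by $\omega_c(w_1,\dots,w_s)=1+\sum_ja_j\omega^j_c(w_j)$. Cumulants add over independent summands, so

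$$K_H(\omega)=\mathbf 1\{|H|=1\}+\sum_ja_j^{|H|}K_H(\omega^j).$$

The Jacobian determinant is a polynomial in $a$ that is nonzero at $(1,\dots,1)$. It is therefore nonzero at points arbitrarily near $0$. The inverse function theorem gives an open set of cumulant vectors attained with $|\omega-1|\le\kappa$.

Finally, cumulants of disconnected configurations vanish. So $t_H$ is $K_H$ plus a polynomial in the cumulants of smaller connected configurations. This triangular map is a homeomorphism. □

We use the core $\mathcal S_u=\exp(\lambda u_1\cdots u_m)$ for $u\in\{\pm1\}^m$, which has $\Delta_{\min}=2\lambda$. Write $\mathcal W^F=\prod_{e\in F}\mathcal W_e$.

**Lemma 5.** *For every $\zeta\in(0,1/2]$ there are $\lambda>0$, independent of $p$, and priors $\mathbb P_0,\mathbb P_1$ on $\mathcal P(2,2,2,2\lambda)$ such that:*

1. *under $\mathbb P_\tau$, the labels are $z^\tau$ and $|\mathcal W_e-1|\le\zeta$ for all $e$;*
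2. *under each prior, the entries of $\mathcal W$ on different components of any $F$ are independent;*
3. *$\mathbb E_0\mathcal W^F=\mathbb E_1\mathcal W^F$ for every good $F$.*

*Proof.* Put $\sigma_\tau(F)=\sum_{e\in F}\prod_{i\in e}z_i^\tau$. We first show that for unambiguous $F$, the colored class of $H(F)$ determines $\sigma_\tau(F)$.

Consider a circuit of $d+1$ faces. Each of the $d$ boundary sets of a member must be covered by a different other member. So any two members meet in $d-1$ nodes, and no three share $d-1$ nodes. This forces the circuit to be the boundary of a hyperedge.

An isomorphism from $H(F')$ to $H(F)$ thus carries $F'$ to a multiset of hyperedges with the same faces as $F$, which must be $F$ itself. The colors of the faces of a hyperedge determine the multiset of groups of its nodes. Hence $\sigma_\tau(F')=\sigma_\tau(F)$.

Take $n=mL$ and a point $(\bar t_H)$ in the open set of Lemma 4. Define

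$$t_H^\tau=\begin{cases}\bar t_H\,e^{-\lambda\sigma_\tau(F)}&\text{if }H\cong H(F)\text{ for a connected good }F,\\ \bar t_H&\text{otherwise.}\end{cases}$$

For small $\lambda$, both vectors are attained by kernels $\omega^\tau$ with values in $[1-\kappa,1+\kappa]$. Under $\mathbb P_\tau$, draw one uniform linear map $\psi$ on the space spanned by all $(d-1)$-sets, and put

$$\theta_T=\omega^\tau_{\operatorname{color}(T)}(\psi\,\partial T).$$

Property 1 holds when $\kappa$ and $\lambda$ are small. Property 2 holds because the spans of the components form a direct sum. For connected good $F$,

$$\mathbb E_\tau\mathcal W^F=e^{\lambda\sigma_\tau(F)}\,t^\tau_{H(F)}=\bar t_{H(F)}.$$

Property 3 follows by multiplying over components. □

### 3.4 The low-degree bound

We use the method of Rush et al. (2023), which builds on Schramm and Wein (2022), and include the argument.

For $m\ge4$, take the equal mixture of $\mathbb P_0$ and $\mathbb P_1$ with $\zeta=1/2$. Fix a pair with $z_i^0z_j^0=-z_i^1z_j^1$. Such pairs form a $1/2-o(1)$ fraction of all pairs.

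For $m=3$, take the usual noisy parity model: $\theta\equiv1$, $\mathcal S_u=1+u_1u_2u_3/2$, and independent uniform labels. It lies in $\mathcal P(2,2,2,\log3)$ with probability $1-o(1)$. Fix any $i\ne j$, and let $\mathbb P_0,\mathbb P_1$ be the laws conditioned on the two values of $z_iz_j$.

Introduce commuting variables $\xi_e$ with $\xi_e^2=0$, and define

$$M_\tau=\mathbb E_\tau\prod_e(1+\xi_e\mathcal W_e),\qquad M_1/M_0=\sum_Fb_F\prod_{e\in F}\xi_e .$$

Expand $M_1\sum_{k\ge0}(1-M_0)^k$ and use $\mathcal W\le2$. For $|F|=n\ge1$ this gives $|b_F|\le(n+1)^n2^n\le(4n)^n$.

We claim that

$$b_F\ne0\ \Longrightarrow\ F\text{ covers at most }(\gamma+\varepsilon/2)|F|\text{ nodes outside }\{i,j\}. \tag{14}$$

To compute $b_F$, we may set $\xi_e=0$ outside $F$.

- For $m\ge4$, both $M_\tau$ then factor over the components of $F$, and their factors agree on good components. So $b_F=0$ unless all components are bad. Lemma 3 gives (14).
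- For $m=3$, suppose a node outside $\{i,j\}$ lies in exactly one $e\in F$. Averaging over its label shows that $\xi_e$ enters both $M_\tau$ only through the factor $1+\xi_e$. So $b_F=0$. If there is no such node, $F$ covers at most $3|F|/2$ nodes outside $\{i,j\}$.

Choosing first the nodes and then the hyperedges, we see that the number of $n$-element sets satisfying the node bound in (14) is at most

$$p^{(\gamma+\varepsilon/2)n}(4n)^{mn}. \tag{15}$$

Let $D=\lfloor p^c\rfloor$ with $c=\varepsilon/(4m+8)$. Under $\mathbb P_0$ define

$$Z=\sum_{|F|\le D}\rho^{|F|}b_F\prod_{e\in F}\frac{\mathcal Y_e-\rho\mathcal W_e}{\rho\mathcal W_e(1-\rho\mathcal W_e)}.$$

Given $\mathcal W$, the fractions are independent and centered, and each has covariance one with its own $\mathcal Y_e$. For $|F'|\le D$ we therefore have

$$\mathbb E_0\Big[Z\prod_{e\in F'}\mathcal Y_e\Big]=\rho^{|F'|}\sum_{F\subset F'}b_F\,\mathbb E_0\mathcal W^{F'\setminus F}=\rho^{|F'|}\,\mathbb E_1\mathcal W^{F'}.$$

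Thus $\mathbb E_0[ZP]=\mathbb E_1P$ for every polynomial $P$ of degree at most $D$. Each fraction has conditional variance at most $4/\rho$. By conditional orthogonality and (15),

$$\operatorname{Var}_0Z\le\sum_{n=1}^D\Big[4(4n)^{m+2}p^{\gamma+\varepsilon/2}\rho\Big]^n=O(p^{-\varepsilon/4}).$$

With $V=\operatorname{Var}_0P$, the Cauchy–Schwarz inequality gives $|\mathbb E_1P-\mathbb E_0P|\le o(1)\sqrt V$. The values of $z_iz_j$ under the two priors differ by $2$. Hence

$$\mathbb E(P-z_iz_j)^2\ge\frac V2+\frac14\big(2-o(1)\sqrt V\big)_+^2\ge1-o(1).$$

This proves Theorem 1.2(a). □

### 3.5 The statistical bound

Write $\mathcal Y_e=\mathbf 1\{U_e\le\rho\mathcal W_e\}$ with independent uniform variables $U_e$.

For $m=3$, use the prior of Section 3.4. Call a node *unseen* if $U_e>2\rho$ for all $e$ containing it. Each node is unseen with probability at least $(1-2\rho)^{p^2/2}$, which is bounded away from zero. Given $U$ and the other labels, the labels of the unseen nodes are uniform and do not affect $\mathcal Y$. Under either permutation of the labels, any estimator misclassifies half of these nodes, up to $O(\sqrt p)$ in expectation. This proves the claim for $m=3$.

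For $m\ge4$, apply Lemma 5 with $\varepsilon=1/2$ and with $\zeta$ so small that $12\zeta m^2C_1\le1$. Let

$$F_*=\{e:|U_e-\rho|\le\zeta\rho\}.$$

This set is independent of $\mathcal W$ and contains each hyperedge independently with probability $2\zeta\rho$. Outside $F_*$, the data do not depend on $\mathcal W$. Inside $F_*$, they are conditionally independent Bernoulli variables with means $(\mathcal W_e-1+\zeta)/(2\zeta)$.

The law of $\mathcal Y$ given $F_*$ is therefore determined by the moments $\mathbb E_\tau\mathcal W^F$ for $F\subset F_*$. By Lemma 5, the total variation distance between the two laws of $\mathcal Y$ is at most the probability that $F_*$ has a bad component.

Since $\gamma+\varepsilon/2\le7/4$, Lemma 3 and (15) bound the expected number of bad subsets of $F_*$ of size at most $\log^2p$ by

$$\sum_{1\le n\le\log^2p}\big[(4n)^mp^{7/4}\rho\big]^n=o(1).$$

For larger sets, join two hyperedges when they share at least $m-2$ nodes. A connected $F$ is connected in this graph, since otherwise its boundary vectors would split over disjoint coordinates. The graph has maximum degree at most $m^2p^2$, so it has at most $p^m(3m^2p^2)^n$ connected sets of size $n$. The expected number of such subsets of $F_*$ with $n>\log^2p$ is at most

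$$p^m\sum_{n>\log^2p}(6\zeta m^2C_1)^n=o(1).$$

The total variation distance thus tends to zero. Since $h(z^0,z^1)=1/2-o(1)$, the triangle inequality shows that every estimator has risk at least $1/4-o(1)$ under one of the two priors. This proves Theorem 1.2(b). □

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803.

Balasubramanian, K. (2021). Nonparametric modeling of higher-order interactions via hypergraphons. arXiv:2105.08678.

Chodrow, P. S., Veldt, N., and Benson, A. R. (2021). Generative hypergraph clustering: From blockmodels to modularity. arXiv:2101.09611.

Conlon, D., Fox, J., and Zhao, Y. (2015). A relative Szemerédi theorem. *Geometric and Functional Analysis*, 25:733–762.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics*, 11(4):427–444.

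Erdős, P., Lovász, L., and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, pages 165–172.

Feldman, V., Perkins, W., and Vempala, S. (2015). On the complexity of random satisfiability problems with planted solutions. In *STOC*. arXiv:1311.4821.

Fogelsanger, A. (1988). *The generic rigidity of minimal cycles*. PhD thesis, Cornell University.

Frankl, P. and Pach, J. (1983). On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4(1):21–23.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2018). Community detection in degree-corrected block models. *The Annals of Statistics*, 46(5):2153–2185.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

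Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2020). Exact clustering in tensor block model: Statistical optimality and computational limit. arXiv:2012.09996.

Hatami, H. and Lovett, S. (2014). Correlation testing for affine invariant properties on $\mathbb F_p^n$ in the high error regime. *SIAM Journal on Computing*, 43(4).

Hu, J. (2021). Initialization convergence. Note dated August 2, 2021.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, 69(6).

Kalai, G. (1987). Rigidity and the lower bound theorem 1. *Inventiones Mathematicae*, 88:125–151.

Ke, Z. T., Shi, F., and Xia, D. (2019). Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

Lubetzky, E. and Peled, Y. (2023). The threshold for stacked triangulations. *International Mathematics Research Notices*.

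Luria, Z. and Peled, Y. (2018). On simple connectivity of random 2-complexes. arXiv:1806.03351.

Oba, R. (2023). Rigidity of balanced minimal cycle complexes. arXiv:2310.05005.

Rush, C., Skerman, F., Wein, A. S., and Yang, D. (2023). Is it easier to count communities than find them? In *ITCS*.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50(3):1833–1858.
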